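\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\TV}[1]{\left\|#1\right\|_{TV}}
\newcommand{\sN}{\mathcal N}
\newcommand{\sX}{\mathcal X}
\newcommand{\sE}{\mathcal E}
\newcommand{\sD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}

\title{Sharp total variation thresholds for the warm-start stability\\ of Gibbs samplers with many blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ascolani and Zanella proved that two Gibbs samplers with $K$ blocks, whose targets are at total variation distance $\delta$, differ by at most $2MK\delta$ after one sweep from an $M$-warm start. We study how far this can be improved. For general targets only the constant can: we construct a sampler that mixes in a bounded number of sweeps and becomes reducible when a mass of $1/(4K-1)$ is removed. However, if the scan of one target consists of a bounded number of runs of conditionally independent blocks, then $\delta=o(K^{-1/2})$ makes the two samplers asymptotically equivalent from warm starts, with no assumption on the other target. Hence dimension-free warm-start mixing for regular two-level hierarchical models with $J$ groups survives every perturbation of size $o(J^{-1/2})$, while one of size at most $J^{-1/2}$ can destroy ergodicity. The threshold is also $K^{-1/2}$ for Gaussian approximations with bounded condition number. Below it, from a warm start, the random scan mixes in $O(K)$ updates and the deterministic scan in $O(\sqrt K)$ sweeps, or $O(\log^2K)$ sweeps if the density ratio is bounded above.
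\end{abstract}

\section{Introduction}

A convenient way to analyse a Gibbs sampler is to replace its target by a simpler distribution. Ascolani and Zanella \cite{AZ} showed that closeness in total variation is enough to justify this step. If $P$ and $P'$ are the deterministic-scan samplers with $K$ blocks for two targets at distance $\delta$, and $\mu$ is an $M$-warm start for either target, then
\begin{equation}\label{eq:linear}
\TV{\mu P^t-\mu P'^t}\le 2MKt\,\delta .
\end{equation}
This is Proposition 2.2 of \cite{AZ}, iterated as in the proof of their Theorem 2.4. It requires no regularity at all, and it is what allows them to turn Bernstein--von Mises theorems into mixing time bounds. They use it with $K$ fixed. When $K$ grows, \eqref{eq:linear} asks for $\delta=o(1/K)$. In this paper we determine the accuracy that is really needed, in general and for the two classes of targets that motivate \cite{AZ}: hierarchical posteriors and Gaussian limits.

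\subsection{Perturbed hierarchical models}

Consider the two-level model
\begin{equation}\label{eq:model}
Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad
\theta_j\mid\psi\overset{\mathrm{iid}}{\sim}p(\cdot\mid\psi),\qquad
\psi\sim p_0,\qquad j=1,\dots,J,
\end{equation}
where $p(\cdot\mid\psi)$ is an exponential family of Lebesgue densities. Under regularity conditions, the sampler that updates $\theta_1,\dots,\theta_J,\psi$ in turn mixes from a warm start in a number of sweeps that is bounded in $J$ \cite[Theorem 4.2]{AZ}. The proof uses the exact conditional independence of the $\theta_j$, which merges their updates into a single block.

Now perturb the posterior, for instance by a constraint that links the groups or by contaminating the prior. Conditional independence is lost, and the sampler has $J+1$ separate blocks. Bound \eqref{eq:linear} covers perturbations of size $o(1/J)$. This looks natural, since a stationary sweep visits a region of mass $\delta$ about $J\delta$ times on average. It turns out that the correct threshold is $J^{-1/2}$. Our results, all for warm starts, are the following.

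\begin{enumerate}
\item For general targets and even $K$, \eqref{eq:linear} is optimal up to a universal constant, simultaneously in $M\ge2$, $K$ and $t$. A perturbation of order $1/K$ can turn a bounded mixing time into an infinite one (Theorem \ref{thm:example} and Corollary \ref{cor:optimal}).
\item If the scan of \emph{one} of the two targets splits into $r$ runs of conditionally independent blocks, the factor $K$ can be replaced by $\sqrt{rK}$, up to a logarithmic term that does not affect the threshold for bounded $r$ (Theorem \ref{thm:runs}). For model \eqref{eq:model} this gives the sharp threshold $J^{-1/2}$ (Corollary \ref{cor:hier}).
\item Near a Gaussian with condition number $\kappa\le e^K$, the random scan mixes in $O(\kappa K)$ updates whenever $\delta\le c(\kappa K)^{-1/2}$, and this threshold is sharp (Theorem \ref{thm:random}). For bounded $\kappa$ and $\delta\le cK^{-1/2}$, the deterministic scan mixes in $O(\log^2K+K\delta)$ sweeps (Theorem \ref{thm:det}).
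\end{enumerate}

\subsection{Related literature}

The closest results to ours are \eqref{eq:linear} and its random-scan counterpart in \cite{ARZ}. Lemma 2 of \cite{ARZ} gives an error of $2M\delta$ per update, and Theorem 3 there shows that the $s$-conductance changes by an additive term $4\delta/s$. A random scan on a continuous target has conductance at most $1/K$, so these bounds also need $\delta=O(1/K)$. See \cite{CJ} for a general approach to the dependence of a kernel on its target. We are not aware of earlier bounds that preserve the order of the mixing time under arbitrary perturbations of size $\delta\gg1/K$.

Classical perturbation theory \cite{Mit} goes in the opposite direction, from kernels to invariant laws. In that direction Lin, Liu and Smith \cite{LLS} obtain a square-root improvement for graphical models; see also \cite{LSZ}. Their argument uses subadditivity of the Hellinger distance and requires both laws to factorize in the same way. Our perturbed law is arbitrary.

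The scale $K^{-1/2}$ is familiar from isoperimetry. It is the mass needed to cut the discrete cube into two large pieces \cite{Har}. Fernandez \cite{Fer} proves the same for the solid cube, and shows that no measurable body needs more; Proposition \ref{prop:ceiling} below is a variant of the latter fact. Such results tell which deletions disconnect a space, but not how fast the sampler mixes after a smaller perturbation. Lemma \ref{lem:L1}, which we use for the random scan, is modelled on Talagrand's inequality on the discrete cube \cite{Tal} and its robust version by Khot, Minzer and Safra \cite{KMS}. It acts as a weak Poincar\'e inequality, a standard route to warm-start bounds \cite{RW,HMRW}. For unperturbed strongly log-concave targets, the order $\kappa K$ is proved in \cite{ALZ}.

\subsection{Main ideas and structure of the paper}

When $\delta\gg1/K$ the trajectories of the two samplers may separate in every sweep, so we do not couple them. Instead we move the density forward with the perturbed sampler and a test function backward with the reference one. The total error is then one integral, against the difference of the two targets, of a sum over all updates. Under conditional independence, the terms of this sum are controlled by the increments of a bounded martingale, all evaluated \emph{at the same point}. After stopping the martingale, their absolute values add up to $O(\sqrt K)$ everywhere. It therefore does not matter where the perturbation is placed.

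Section \ref{sec:lower} contains the notation and the lower bounds. Section \ref{sec:runs} gives the square-root bound, and Section \ref{sec:hier} applies it to hierarchical models. Section \ref{sec:gauss} treats correlated Gaussians, and Section \ref{sec:future} lists what remains open. Proofs are in Appendix \ref{app}.

\section{Gibbs samplers and perturbations}\label{sec:lower}

\subsection{Setup and notation}

Let $\pi$ and $\pi'$ be probability measures on a product $\sX=\sX_1\times\dots\times\sX_K$ of standard Borel spaces, and put
\[
\delta=\TV{\pi-\pi'}=\sup_A|\pi(A)-\pi'(A)|.
\]
We call $\pi$ the reference target and $\pi'$ the perturbed one. Let $G_i$ be the kernel that redraws $x_i$ from $\pi(\dd x_i\mid x_{-i})$. We fix everywhere defined versions of the conditionals, so $G_if$ is defined everywhere and does not depend on $x_i$. The deterministic and random scans are
\[
P=G_1\cdots G_K,\qquad R=\frac1K\sum_{i=1}^KG_i .
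\]
A step of $P$ is a \emph{sweep}, and a step of $R$ is an \emph{update}. Each $G_i$ is an orthogonal projection of $L^2(\pi)$, and it sends the measure $f\pi$ to $(G_if)\pi$.

As in \cite{AZ}, $\sN(\pi,M)$ is the set of probability measures $\mu\le M\pi$, and
\[
d(t,M)=\sup_{\mu\in\sN(\pi,M)}\TV{\mu P^t-\pi},\qquad
t_{mix}(\epsilon,M)=\sup_{\mu\in\sN(\pi,M)}\inf\{t:\TV{\mu P^t-\pi}<\epsilon\},
\]
for $M\ge1$ and $\epsilon\in(0,1)$. Thus $d(t,M)<\epsilon$ implies $t_{mix}(\epsilon,M)\le t$, which in turn implies $d(t,M)\le\epsilon$. We write $d_R$ and $t_{mix,R}$ for the random scan. A prime marks the objects associated with $\pi'$.

By \cite[Lemma 2.3]{AZ}, each element of $\sN(\pi,M)$ is within distance $M\delta$ of an element of $\sN(\pi',M)$, and conversely. The triangle inequality then gives
\begin{equation}\label{eq:transfer}
|d'(t,M)-d(t,M)|\le\sup_{\mu\in\sN(\pi',M)}\TV{\mu P^t-\mu P'^t}+(M+1)\delta .
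\end{equation}

\subsection{Optimality of the linear bound}

Let $K\ge2$ be even and let $q\ge2K$ be an integer. On $\sX=\Z_q^K$ consider the two sums modulo $q$
\[
S_{\rm odd}=x_1+x_3+\dots+x_{K-1},\qquad S_{\rm even}=x_2+x_4+\dots+x_K .
\]

\begin{theorem}\label{thm:example}
Let $\pi$ be uniform on the set where at least one of the two sums vanishes, and let $\pi'$ be uniform on the set where exactly one vanishes. Then $\delta=1/(2q-1)$, and:
\begin{enumerate}
\item[(i)] $\TV{P^t(x,\cdot)-\pi}\le2^{-j}$ for all $x$ in the support of $\pi$, all integers $j\ge1$ and all $t\ge j\lceil32q/K\rceil$;
\item[(ii)] $t'_{mix}(\epsilon,M)=\infty$ for all $\epsilon\le1/2$ and $M\ge2$.
\end{enumerate}
\end{theorem}

With $q=2K$, the reference sampler mixes in a bounded number of sweeps from every point of its support, and $\delta=1/(4K-1)$. The set where both sums vanish is the only passage between the two halves of the support. Its mass is small, but the chain can enter it at any time during a sweep.

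\begin{corollary}\label{cor:optimal}
For every even $K\ge2$, $M\ge2$ and $t\ge1$ there exist $\pi\ne\pi'$ and $\mu\in\sN(\pi',M)$ such that
\[
\TV{\mu P^t-\mu P'^t}\ge\frac{MKt\,\delta}{1100}.
\]
\end{corollary}

\subsection{A lower bound for every continuous target}

Any improvement of \eqref{eq:linear} must therefore use some structure of $\pi$. The next proposition limits what structure can achieve. For uniform distributions it is essentially \cite[Theorem 1.4]{Fer}. We give a short proof for general densities.

\begin{proposition}\label{prop:ceiling}
Suppose that $k\ge2$ of the blocks are Euclidean and have a joint Lebesgue density under $\pi$. Then there is a set $B$, depending only on these blocks, with $\pi(B)\le k^{-1/2}$ and such that $\pi'=\pi(\cdot\mid B^c)$ satisfies
\[
t'_{mix}(\epsilon,M)=t'_{mix,R}(\epsilon,M)=\infty\qquad\text{for all }\epsilon\le1/2,\ M\ge3 .
\]
\end{proposition}

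\begin{remark}
Zeros of the density play no essential role. On a Euclidean space, $\pi'$ can be approximated in total variation by laws with smooth positive densities. By \eqref{eq:linear} and \eqref{eq:transfer}, their mixing times for $\epsilon<1/2$ and $M\ge3$ exceed any prescribed number once the approximation is close enough.
\end{remark}

\section{Targets with conditionally independent blocks}\label{sec:runs}

We now show that the scale $K^{-1/2}$ is attained under the following assumption, which concerns the reference target only.
\begin{enumerate}
\item[(C)] The set $\{1,\dots,K\}$ splits into $r$ consecutive intervals, called \emph{runs}, such that for each run $I$ the blocks $(x_i)_{i\in I}$ are conditionally independent given $x_{-I}$ under $\pi$.
\end{enumerate}
For $i\in I$ we use $\pi(\dd x_i\mid x_{-I})$ as the version of the full conditional. Assumption (C) holds with $r=1$ for product measures and with $r=2$ for the posterior of \eqref{eq:model}. It also holds for a Markov random field whose graph is properly coloured with $r$ colours and scanned colour by colour.

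\subsection{A stopped martingale}

\begin{lemma}\label{lem:stop}
Let $X_1,\dots,X_k$ be conditionally independent given $W$, with conditional laws $p_n(\cdot\mid W)$. Let $g(w,x)\in[0,1]$ be measurable and let $m\ge1$ be an integer. There are measurable functions $g_0,\dots,g_k$ with values in $[0,1]$ such that $g_n$ depends only on $(w,x_1,\dots,x_n)$,
\[
g_0(w)=\int g(w,x)\prod_{n=1}^kp_n(\dd x_n\mid w),
\]
and the increments $\Delta_n=g_n-g_{n-1}$ satisfy:
\begin{enumerate}
\item[(a)] $E[h\Delta_n]=0$ for every bounded measurable $h(w,x)$ that does not depend on $x_n$;
\item[(b)] $\sum_{n=1}^k|\Delta_n(w,x)|\le\sqrt{2mk}$ for every $(w,x)$;
\item[(c)] $\Pr(g_k\ne g)\le4^{-m}$ and $\sum_{n=1}^kE[\Delta_n^2]\le1/4$.
\end{enumerate}
\end{lemma}

The proof is the classical stopping of a martingale according to its square function. What matters here is that (b) holds at every point, because $\pi'$ may charge sets that are null for $\pi$.

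\subsection{The square-root bound}

\begin{theorem}\label{thm:runs}
Let $\pi$ satisfy (C) and let $\pi'$ be arbitrary. For all integers $t,m\ge1$ and all $\mu\in\sN(\pi',M)$,
\begin{equation}\label{eq:runs}
\TV{\mu P^t-\mu P'^t}\le Mt\left(4\delta\sqrt{mrK}+r4^{-m}\right).
\end{equation}
In particular, if $u=\delta\sqrt{K/r}\in(0,1)$, then
\begin{equation}\label{eq:runs2}
\TV{\mu P^t-\mu P'^t}\le5Mt\,\delta\sqrt{rK\log(e/u)} .
\end{equation}
\end{theorem}

\subsection{Implications for mixing times}

Combining \eqref{eq:runs2} with \eqref{eq:transfer} gives a version of \cite[Theorem 2.4]{AZ} in which the number of blocks may grow.

\begin{corollary}\label{cor:limit}
Consider pairs $(\pi_n,\pi_n')$, possibly random, with $K_n$ blocks and distance $\delta_n$. Suppose that each $\pi_n$ satisfies (C) with at most $r$ runs, where $r$ is fixed, and that $\delta_n\sqrt{K_n}\to0$ in probability. Then, for all fixed $t$ and $M$,
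\[
d_n'(t,M)-d_n(t,M)\to0\qquad\text{in probability.}
\]
\end{corollary}

\begin{remark}
For a product measure $d(1,M)=0$. Hence any target within $o(K^{-1/2})$ of a product measure is sampled with vanishing error by a \emph{single} sweep from a warm start. If the product measure has a density, Proposition \ref{prop:ceiling} provides a target within $K^{-1/2}$ of it whose sampler never mixes.
\end{remark}

\section{Hierarchical models}\label{sec:hier}

Let $\pi_J$ be the posterior of model \eqref{eq:model}, with blocks $\theta_1,\dots,\theta_J,\psi$. Its deterministic scan coincides with the two-block sampler studied in \cite{AZ}. Theorem 4.2 of that paper establishes the following property.
\begin{enumerate}
\item[(H)] For all $\epsilon$ and $M$ there is $T(\epsilon,M)<\infty$ such that $t_{mix}(\epsilon,M)\le T(\epsilon,M)$ with probability tending to one over the data, as $J\to\infty$.
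\end{enumerate}
It is proved under their assumptions (B1)--(B6), which require a well-specified and identifiable model, non-singular Fisher information, and testing and smoothness conditions. We use nothing but (H).

\begin{corollary}\label{cor:hier}
\leavevmode
\begin{enumerate}
\item[(i)] Assume (H). Let $\pi_J'$ be any distributions, possibly depending on the data, such that $\sqrt J\TV{\pi_J'-\pi_J}\to0$ in probability. Then the sampler that updates $\theta_1,\dots,\theta_J,\psi$ in turn from the conditionals of $\pi_J'$ satisfies $t'_{mix}(\epsilon,M)\le T(\epsilon/2,M)$ with probability tending to one.
\item[(ii)] For every $J\ge2$ and every dataset, there is a constraint on $(\theta_1,\dots,\theta_J)$ that changes the posterior by at most $J^{-1/2}$ in total variation and makes $t'_{mix}(1/2,3)$ infinite.
\end{enumerate}
\end{corollary}

The perturbed posterior in (i) need not have conditionally independent groups, sufficient statistics, or even a density.

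\section{Gaussian approximations in growing dimension}\label{sec:gauss}

In this section $\pi$ is a non-degenerate Gaussian on $\R^K$ with scalar blocks. We denote by $\kappa$ the ratio between the largest and smallest eigenvalues of its covariance $\Sigma$. Gibbs samplers are invariant under rescaling of the coordinates, so $\kappa$ may be computed after any such rescaling.

If the precision matrix has no zeros, (C) holds only with $r=K$. We recover conditional independence by writing $\pi$ as a Gaussian mixture of product measures, a standard device used for example in \cite{BB}. The auxiliary variable appears only in the analysis.

\subsection{Random scan}

Let $K_\kappa=\max\{K,\log\kappa\}$. For a measurable $f:\R^K\to[0,1]$ define the Dirichlet form of the perturbed target,
\[
\sE'(f)=\sum_{i=1}^K\pi'\big((f-G_i'f)^2\big).
\]

\begin{lemma}\label{lem:L1}
For every $\pi'$, every such $f$ and every integer $m\ge1$,
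\[
\pi'\big(|f-\pi'(f)|\big)\le3\sqrt{\kappa\,\sE'(f)}+9\delta\sqrt{m\kappa K_\kappa}+4\cdot4^{-m}.
\]
\end{lemma}

\begin{theorem}\label{thm:random}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\pi'$, every $M\ge1$ and all integers $s,m\ge1$,
\[
d_R'(s,M)\le2\sqrt{\frac{M\kappa K}{s}}+5M\delta\sqrt{m\kappa K_\kappa}+2M4^{-m}.
\]
Hence there are $c,C>0$, depending only on $(\epsilon,M)$, such that $\delta\le c(\kappa K_\kappa)^{-1/2}$ implies $t'_{mix,R}(\epsilon,M)\le C\kappa K$.
\item[(ii)] For every even $K\ge2$ and every $\kappa\ge1$ there are a Gaussian $\pi$ with condition number $\kappa$ and a law $\pi'$ with $\delta\le2(\kappa K)^{-1/2}$ such that $t'_{mix,R}(1/2,2)=t'_{mix}(1/2,2)=\infty$.
\end{enumerate}
\end{theorem}

\subsection{Deterministic scan}

For $H\ge1$ let $\delta_H=(\pi'-H\pi)^+(\R^K)$. Then $\delta_H\le\delta$, and $\delta_H=0$ when $\pi'\le H\pi$.

\begin{theorem}\label{thm:det}
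For every $\kappa\ge1$, $\epsilon$ and $M$ there are $c,C>0$ with the following property. If $\pi$ is a Gaussian on $\R^K$ with condition number at most $\kappa$ and $\delta\le cK^{-1/2}$, then for every $H\ge1$
\[
t'_{mix}(\epsilon,M)\le C\left(H\log^2(2K)+K\delta_H\right).
\]
\end{theorem}

Taking $H=1$ shows that $O(\sqrt K)$ sweeps always suffice below the threshold. If $\pi'$ is obtained by deleting an arbitrary set of mass at most $\min\{1/2,cK^{-1/2}\}$, taking $H=2$ gives $O(\log^2K)$ sweeps. The logarithm comes from a dyadic decomposition of Rademacher--Menshov type. Logarithms with the same origin are known for Gauss--Seidel and related iterations \cite{Osw}.

\subsection{Implications for Bernstein--von Mises theorems}

The two theorems and Proposition \ref{prop:ceiling} immediately identify the rate at which a Gaussian approximation has algorithmic consequences on its own.

\begin{corollary}\label{cor:bvm}
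Let $\pi_n'$ be posteriors on $\R^{K_n}$, $K_n\ge2$, at total variation distance $\delta_n$ from Gaussians with condition number at most $\kappa$. If $\delta_n\sqrt{K_n}\to0$ in probability, then with probability tending to one
\[
t'_{mix,R}(\epsilon,M)\le CK_n,\qquad t'_{mix}(\epsilon,M)\le C\left(\log^2(2K_n)+K_n\delta_n\right),
\]
where $C=C(\kappa,\epsilon,M)$. Conversely, every sequence of non-degenerate Gaussians admits laws $\pi_n'$ with $\delta_n\le K_n^{-1/2}$ for which both mixing times are infinite when $\epsilon\le1/2$ and $M\ge3$.
\end{corollary}

\section{Future works}\label{sec:future}

Three questions remain open. First, Theorem \ref{thm:det} locates the threshold for the deterministic scan, but we have not been able to remove the term $K\delta_H$. It arises only where $\pi'$ puts much more mass than $\pi$. Second, the factor $\sqrt{rK}$ in Theorem \ref{thm:runs} has the right order for bounded $r$ and for $r=K$, and we do not know whether it is optimal in between. Third, Section \ref{sec:gauss} uses an exact representation as a mixture of product measures, so strongly log-concave reference targets would need a different argument.

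\begin{thebibliography}{99}\small
\bibitem{ALZ} Ascolani, F., H. Lavenant and G. Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{ARZ} Ascolani, F., G. O. Roberts and G. Zanella (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416, version 1.
\bibitem{AZ} Ascolani, F. and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52, 869--894. arXiv:2304.06993.
\bibitem{BB} Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.
\bibitem{CJ} Caprio, R. and A. Johansen (2023). A calculus for Markov chain Monte Carlo: studying approximations in algorithms. arXiv:2310.03853.
\bibitem{Fer} Fernandez V, M. (2023). On the $\ell_0$ isoperimetric coefficient for measurable sets. arXiv:2312.00015.
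\bibitem{Har} Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory} 1, 385--393.
\bibitem{HMRW} Huang, B., S. Mohanty, A. Rajaraman and D. X. Wu (2024). Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
\bibitem{KMS} Khot, S., D. Minzer and M. Safra (2018). On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM J. Comput.} 47, 2238--2276.
\bibitem{LLS} Lin, N., Y. Liu and A. Smith (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
\bibitem{LSZ} Lin, N., A. Smith and Y. Q. Zhao (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
\bibitem{Mit} Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42, 1003--1014.
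\bibitem{Osw} Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. \emph{Computing} 52, 245--255.
\bibitem{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241.
\bibitem{RW} R\"ockner, M. and F.-Y. Wang (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 564--603.
\bibitem{Tal} Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal.} 3, 295--314.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We repeatedly use that $|\pi(F)-\pi'(F)|\le\ell\delta$ when $F$ takes values in an interval of length $\ell$. We also use the standard bound $\binom{k}{k/2}2^{-k}\le0.8\,k^{-1/2}$ for even $k\ge2$.

\subsection{Statement and proof of Lemma \ref{lem:barrier}}

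\begin{lemma}\label{lem:barrier}
Let $A_+$ and $A_-$ be measurable sets such that every point of $A_+$ differs from every point of $A_-$ in at least two blocks. Suppose that $\pi'(A_+\cup A_-)=1$ and $0<\pi'(A_+)\le1/2$. Then $\mu=\pi'(\cdot\mid A_+)$ is invariant under every $G_i'$. Both scans have infinite mixing time for $\epsilon\le1/2$ and $M\ge1/\pi'(A_+)$.
\end{lemma}

\begin{proof}
The measure $\pi'(\dd x)G_i'(x,\dd y)$ has both marginals equal to $\pi'$, and it is carried by pairs that differ at most in block $i$. It is therefore carried by $A_+^2\cup A_-^2$. Hence $G_i'\mathbf 1_{A_+}=\mathbf 1_{A_+}$ holds $\pi'$-almost everywhere, and $\mu G_i'=\mu$. Finally, $\mu\in\sN(\pi',M)$ and $\TV{\mu-\pi'}=1-\pi'(A_+)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

All values of $(S_{\rm odd},S_{\rm even})$ have the same number of preimages. The law $\pi$ charges $2q-1$ of these values and $\pi'$ omits one of them, so $\delta=1/(2q-1)$. Part (ii) follows from Lemma \ref{lem:barrier} with
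\[
A_+=\{S_{\rm odd}\ne0,\ S_{\rm even}=0\},\qquad A_-=\{S_{\rm odd}=0,\ S_{\rm even}\ne0\}.
\]

For (i), number the single-block updates $n=1,2,\dots$. Since $K$ is even, update $n$ acts on a block with the parity of $n$. Let $U_1,U_2,\dots$ be independent and uniform on $\Z_q$. Call update $n$ \emph{free} if the sum of the opposite parity is zero just before it. A free update sets its block to $U_n$. Any other update changes nothing, because the sum of its own parity is zero and must remain so. Call a free update a \emph{hit} if the sum of its own parity is zero after it. We have two rules:
\begin{itemize}
\item an update that is not free is followed by a free one;
\item a free update is followed by a free one exactly when it is a hit, which has conditional probability $1/q$ given the past.
\end{itemize}

Run two copies from arbitrary points of the support, using the same $U_n$. An \emph{attempt} to make them meet has four stages.

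\emph{Stage 1.} Wait for an update $\sigma$ that is free for both copies. By the two rules, if an update is not free for both, the next one is with conditional probability at least $1/q$. The mean wait is at most $q$.

\emph{Stage 2.} The attempt fails, and ends, if either copy has a hit at one of the $K/2-1$ updates $\sigma,\sigma+2,\dots,\sigma+K-4$. This has probability at most $K/q\le1/2$. Otherwise the updates $\sigma,\sigma+2,\dots,\sigma+K-2$ are free for both copies. After them, the copies agree on all blocks with the parity of $\sigma$.

\emph{Stage 3.} Wait for the first hit among the updates $\sigma+K-2,\sigma+K,\dots$. Until then, these updates are free for both copies and the ones in between are free for neither. So the agreement persists, and the hit is simultaneous. The next update $\sigma'$ is free for both copies and has the opposite parity. The mean of $\sigma'-(\sigma+K-2)$ is $2q-1$.

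\emph{Stage 4.} Repeat Stage 2 from $\sigma'$. If the attempt does not fail, the blocks that already agreed are unchanged, and the copies coincide after update $\sigma'+K-2$.

Conditionally on the past, an attempt succeeds with probability at least $1/4$ and uses at most $3q+2K\le4q$ updates on average. Starting a new attempt after each failure, the copies meet after at most $16q$ updates on average, and then stay together. By Markov's inequality they meet within $\lceil32q/K\rceil$ sweeps with probability at least $1/2$, for any starting points. Iterating, and starting one copy from $\pi$, proves (i). \qed

\subsection{Proof of Corollary \ref{cor:optimal}}

Choose $q\ge2K$ so large that $t_0=2\lceil32q/K\rceil\ge t$, and note that $t_0\le66q/K$. Take $\pi,\pi'$ as in Theorem \ref{thm:example} and $\mu=\pi'(\cdot\mid A_+)$, so that $\mu P'=\mu$. Let $N=\lceil t_0/t\rceil\le2t_0/t$. By Theorem \ref{thm:example}(i), $\mu P^{Nt}(A_+)\le\pi(A_+)+1/4\le3/4$. Therefore
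\[
\frac14\le\TV{\mu P^{Nt}-\mu}\le N\TV{\mu P^t-\mu},
\qquad\text{so}\qquad
\TV{\mu P^t-\mu P'^t}\ge\frac{t}{8t_0}\ge\frac{Kt}{528q}.
\]
Now add a symbol $*$ to each $\sX_i$. Replace each target by the mixture that gives it weight $2/M$ and gives weight $1-2/M$ to the point $(*,\dots,*)$. The two chains started from $\mu$ are unchanged, and $\mu$ is $M$-warm for the new perturbed target. The new distance is $\delta=2/(M(2q-1))\le2/(Mq)$. Hence $Kt/(528q)\ge MKt\delta/1056$. \qed

\subsection{Proof of Proposition \ref{prop:ceiling}}

Let $k'=2\lfloor k/2\rfloor\ge2k/3$, and let $z_1,\dots,z_{k'}$ be the first coordinates of $k'$ of the given blocks. Put
\[
b_i=\lfloor2^Nz_i\rfloor\bmod2,\qquad S=\sum_{i=1}^{k'}b_i .
\]
If the density of $z$ is constant on the dyadic cubes of side $2^{1-N}$, then $b$ is uniform on $\{0,1\}^{k'}$. Every density is an $L^1$ limit of dyadic step densities, so in general the law of $b$ tends to the uniform law as $N\to\infty$.

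Let $B=\{S=k'/2\}$. Then $\pi(B)$ converges to a limit that is at most $0.8/\sqrt{k'}<k^{-1/2}$. The sets $\{S>k'/2\}$ and $\{S<k'/2\}$ have the same limiting probability. For large $N$, the less likely of them therefore has $\pi'$-probability in $[1/3,1/2]$. Changing one block changes $S$ by at most one, so Lemma \ref{lem:barrier} applies. \qed

\subsection{Proof of Lemma \ref{lem:stop}}

Define at every point
\[
\gamma_n(w,x)=\int g(w,x_1,\dots,x_n,y_{n+1},\dots,y_k)\prod_{j>n}p_j(\dd y_j\mid w).
\]
This is a $[0,1]$-valued martingale for $\mathcal F_n=\sigma(W,X_1,\dots,X_n)$, with $\gamma_k=g$. Set $\tau_0=0$ and, again at every point,
\[
\tau_l=\min\Big\{n\le k:\sum_{\tau_{l-1}<j\le n}(\gamma_j-\gamma_{j-1})^2\ge1\Big\},\qquad\min\emptyset=\infty .
\]
Let $g_n=\gamma_{\min\{n,\tau_m\}}$, so that $\Delta_n=\mathbf 1\{\tau_m\ge n\}(\gamma_n-\gamma_{n-1})$.

The indicator depends only on $(w,x_1,\dots,x_{n-1})$. Hence $\int\Delta_n\,p_n(\dd x_n\mid w)=0$ everywhere, and conditional independence gives (a).

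Each squared increment is at most one. Each of the at most $m$ stretches between consecutive $\tau_l$, including a final incomplete one, therefore contributes at most $2$ to $\sum_n\Delta_n^2$. The Cauchy--Schwarz inequality gives (b).

On $\{\tau_{l-1}\le k\}$, Markov's inequality and orthogonality of martingale increments give
\[
\Pr(\tau_l\le k\mid\mathcal F_{\tau_{l-1}})\le\operatorname{Var}(g\mid\mathcal F_{\tau_{l-1}})\le\tfrac14 .
\]
Thus $\Pr(g_k\ne g)\le\Pr(\tau_m\le k)\le4^{-m}$. Finally, $\sum_nE[\Delta_n^2]\le\operatorname{Var}(g)\le1/4$. \qed

\subsection{Proof of Theorem \ref{thm:runs}}

Consider first one run $I$, and relabel its blocks $1,\dots,k$. Write $P_I=G_1\cdots G_k$ and $P_I'=G_1'\cdots G_k'$. Let $\mu=f_0\pi'$ with $0\le f_0\le M$ everywhere, and set $f_n=G_n'f_{n-1}$. Then $\mu P_I'=f_k\pi'$. For $n\ge1$, the function $f_n$ takes values in $[0,M]$ and does not depend on $x_n$.

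Fix a measurable $g:\sX\to[0,1]$, and apply Lemma \ref{lem:stop} under $\pi$ with $W=x_{-I}$. By our choice of versions, $g_0=P_Ig$. Since $g_{n-1}$ does not depend on $x_n$, we have $\pi'(f_{n-1}g_{n-1})=\pi'(f_ng_{n-1})$. Summing over $n$ yields
\[
\pi'(f_kg_k)-\pi'(f_0g_0)=\pi'(F),\qquad F=\sum_{n=1}^kf_n\Delta_n .
\]
Since $f_n$ does not depend on $x_n$, property (a) gives $\pi(F)=0$. Property (b) gives $|F|\le M\sqrt{2mk}$ everywhere. Therefore
\[
|\pi'(F)|=|\pi'(F)-\pi(F)|\le2M\delta\sqrt{2mk}.
\]
By (c), $|\pi'(f_k(g-g_k))|\le M\pi'(g_k\ne g)\le M(4^{-m}+\delta)$. Since $1+2\sqrt2<4$, taking the supremum over $g$ gives
\begin{equation}\label{eq:onerun}
\TV{\mu P_I'-\mu P_I}\le M\left(4\delta\sqrt{m|I|}+4^{-m}\right).
\end{equation}

Now let $I_1,\dots,I_{rt}$ be the successive runs in $t$ sweeps, and put $\mu_a=\mu P'_{I_1}\cdots P'_{I_{a-1}}$. These kernels preserve $\pi'$, so $\mu_a\in\sN(\pi',M)$. Markov kernels contract total variation, and telescoping gives
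\[
\TV{\mu P'^t-\mu P^t}\le\sum_{a=1}^{rt}\TV{\mu_aP'_{I_a}-\mu_aP_{I_a}} .
\]
Apply \eqref{eq:onerun} and $\sum_{a=1}^r\sqrt{|I_a|}\le\sqrt{rK}$ to obtain \eqref{eq:runs}. For \eqref{eq:runs2} take $m=\lceil\log_4(1/u)\rceil\le\log(e/u)$, so that $r4^{-m}\le ru=\delta\sqrt{rK}$. \qed

\subsection{Proof of Corollary \ref{cor:hier}}

The posterior satisfies (C) with $K=J+1$ and the two runs $(\theta_1,\dots,\theta_J)$ and $(\psi)$. We may take $T=T(\epsilon/2,M)$ to be an integer, by rounding it down. By (H), $d(T,M)\le\epsilon/2$ with probability tending to one. By Corollary \ref{cor:limit}, $d'(T,M)<\epsilon$ with probability tending to one, which proves (i). The vector $(\theta_1,\dots,\theta_J)$ has a Lebesgue density under $\pi_J$, so (ii) is Proposition \ref{prop:ceiling} with $k=J$. \qed

\subsection{Proof of Lemma \ref{lem:L1}}\label{app:L1}

After translating and scaling, $\pi=N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. Write
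\begin{equation}\label{eq:aux}
X=W+\xi,\qquad W\sim N(0,\Sigma-I),\qquad\xi\sim N(0,I),
\end{equation}
with $W$ and $\xi$ independent. Then $X\sim\pi$, and its coordinates are independent given $W$. The symbol $E$ refers to this joint law.

Put $F(w)=E[f(w+\xi)]$, $e_i=f-G_i'f\in[-1,1]$ and $\sE=\sE'(f)$. Let $\varphi\in[0,1]$ be the density of $\min\{\pi,\pi'\}$ with respect to $\pi$. Then $E[1-\varphi(X)]=\delta$ and $\sum_iE[\varphi(X)e_i(X)^2]\le\sE$. Splitting $1=\varphi+(1-\varphi)$ shows that any square integrable $V_1,\dots,V_K$ satisfy
\begin{equation}\label{eq:split}
\sum_iE[e_i(X)V_i]\le\sqrt{\sE}\Big(\sum_iE[V_i^2]\Big)^{1/2}+E\Big[(1-\varphi(X))\sum_i|V_i|\Big].
\end{equation}

\emph{Fluctuations given $W$.} Apply Lemma \ref{lem:stop} to $g(w,x)=\mathbf 1\{f(x)>F(w)\}$. Since $F(W)=E[f(X)\mid W]$,
\[
\tfrac12E|f(X)-F(W)|=E[(f-F)g]=E[f(g-g_0)]\le4^{-m}+\sum_iE[f\Delta_i].
\]
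By (a), $E[f\Delta_i]=E[e_i\Delta_i]$. Using \eqref{eq:split} with $V_i=\Delta_i$, together with (b) and (c), we get
\begin{equation}\label{eq:high}
E|f(X)-F(W)|\le\sqrt{\sE}+2\delta\sqrt{2mK}+2\cdot4^{-m}.
\end{equation}

\emph{Fluctuations of $W$.} We use the Gaussian $L^1$ Poincar\'e inequality \cite[Theorem 2.2]{Pis}: for a standard Gaussian vector $Z$ and a smooth Lipschitz function $h$,
\[
E|h(Z)-Eh(Z)|\le1.26\,E|\nabla h(Z)| .
\]
It gives $E|F(W)-EF(W)|\le1.26\sqrt\kappa\,E|\nabla F(W)|$. Since $G_i'f$ does not depend on $x_i$,
\[
\partial_iF(w)=E[\xi_if(w+\xi)]=E[\xi_ie_i(w+\xi)].
\]
Let $v=\nabla F/|\nabla F|$, with $v=0$ where the gradient vanishes, and take $V_i=v_i(W)\xi_i$. Then $\sum_iE[V_i^2]\le1$ and $\sum_i|V_i|\le|\xi|$. By \eqref{eq:split},
\[
E|\nabla F(W)|=\sum_iE[e_i(X)V_i]\le\sqrt{\sE}+E[(1-\varphi(X))|\xi|].
\]
Gaussian concentration gives $\Pr(|\xi|>\sqrt K+a)\le e^{-a^2/2}$. For $a\ge1$ the last expectation is therefore at most $\delta(\sqrt K+a)+e^{-a^2/2}$. Choose $a^2=\log\kappa+3m$. Then $\sqrt K+a\le3\sqrt{mK_\kappa}$ and $e^{-a^2/2}\le\kappa^{-1/2}4^{-m}$, so
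\begin{equation}\label{eq:low}
E|F(W)-EF(W)|\le1.26\left(\sqrt{\kappa\sE}+3\delta\sqrt{m\kappa K_\kappa}+4^{-m}\right).
\end{equation}

Adding \eqref{eq:high} and \eqref{eq:low} gives
\[
\pi(|f-\pi(f)|)\le3\sqrt{\kappa\sE}+7\delta\sqrt{m\kappa K_\kappa}+4\cdot4^{-m}.
\]
The lemma follows from $\pi'(|f-\pi'(f)|)\le\pi(|f-\pi(f)|)+2\delta$. \qed

\subsection{Proof of Theorem \ref{thm:random}}

(i) Write $\mu\in\sN(\pi',M)$ as $\mu=Mf_0\pi'$ with $f_0\in[0,1]$, so that $\pi'(f_0^2)\le\pi'(f_0)=1/M$. Let $f_s=R'^sf_0$. The operator $R'$ is an average of orthogonal projections of $L^2(\pi')$, so it is self-adjoint with spectrum in $[0,1]$. Hence
\[
\sE'(f_s)=K\langle f_0,R'^{2s}(I-R')f_0\rangle_{\pi'}\le\frac KM\max_{0\le y\le1}y^{2s}(1-y)\le\frac{K}{2sM}.
\]
Since $\TV{\mu R'^s-\pi'}=\frac M2\pi'(|f_s-\pi'(f_s)|)$, Lemma \ref{lem:L1} gives the stated bound. For the consequence, choose $m$, then $c$, then $C$, so that each of the three terms is at most $\epsilon/4$.

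(ii) Let $X_i=V+\xi_i$, where $\xi\sim N(0,I)$ and $V\sim N(0,(\kappa-1)/K)$ is an independent scalar. The covariance of $X$ has eigenvalues $1$ and $\kappa$. Let $\pi$ be the law of $X$, let $S=\#\{i:x_i>0\}$, and put $\pi'=\pi(\cdot\mid S\ne K/2)$. By symmetry, $\{S>K/2\}$ and $\{S<K/2\}$ have $\pi'$-probability $1/2$ each. Lemma \ref{lem:barrier} shows that both mixing times are infinite.

Let $\Phi$ be the standard normal distribution function. A square contains its inscribed disc, so $(2\Phi(v)-1)^2\ge1-e^{-v^2/2}$. Equivalently, $4\Phi(v)(1-\Phi(v))\le e^{-v^2/2}$. Conditioning on $V$,
\begin{align*}
\delta&=\binom K{K/2}2^{-K}\,E\Big[\big(4\Phi(V)(1-\Phi(V))\big)^{K/2}\Big]\\
&\le\frac{0.8}{\sqrt K}\,E\big[e^{-KV^2/4}\big]=\frac{0.8}{\sqrt K}\sqrt{\frac2{\kappa+1}}\le\frac2{\sqrt{\kappa K}} .
\end{align*}
This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:det}}

We keep the normalization and the joint law \eqref{eq:aux} of Section \ref{app:L1}. Put $\Gamma=I-\Sigma^{-1}$, so that $0\preceq\Gamma\preceq(1-1/\kappa)I$. Given $X=x$,
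\[
W=\Gamma x+\zeta,\qquad\zeta=\Gamma^{1/2}Z,\qquad Z\sim N(0,I).
\]
We write $E_x$ for expectation under this law, which is defined for every $x$.

Let $T$ be the kernel that draws $W$ given $x$ and then adds fresh $N(0,I)$ noise, that is, $T(x,\cdot)=N(\Gamma x,\Gamma+I)$. In an eigenbasis of $\Sigma$ it is a product of stationary Gaussian autoregressions with correlations in $[0,1-1/\kappa]$. The Hermite expansion then shows that, for $g$ with values in $[0,1]$,
\begin{equation}\label{eq:mehler}
\|T^jg-\pi(g)\|_{L^2(\pi)}\le e^{-j/\kappa}.
\end{equation}

Set $L=\lceil\log_2K\rceil$ and $\sD=H\kappa(L+1)^2/4+K\delta_H$. Given a measurable $g:\R^K\to[0,1]$, let $g_n$ be as in Lemma \ref{lem:stop} and define
\[
\bar g_n(x)=E_x[g_n(W,x)].
\]
Then $\bar g_0=Tg$. Unlike in the proof of Theorem \ref{thm:runs}, the function $\bar g_{n-1}$ does depend on $x_n$, through the law of $W$. The first of two lemmas controls this dependence.

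\begin{lemma}\label{lem:defect}
Let $D_n=\bar g_{n-1}-G_n\bar g_{n-1}$. Then $\sum_{n=1}^K\pi'(D_n^2)\le\sD$.
\end{lemma}

\begin{proof}
The function $g_{n-1}(w,x)$ does not depend on $x_n$. Shifting $x_n$ by $s$ therefore affects $\bar g_{n-1}$ as shifting $Z$ by $s$ times the $n$-th column of $\Gamma^{1/2}$. Thus $\bar g_{n-1}$ is smooth in $x_n$, and
\[
\partial_n\bar g_{n-1}(x)=E_x\big[(g_{n-1}-\tfrac12)\zeta_n\big].
\]
Since $\Gamma\preceq I$, Bessel's inequality gives, for every bounded $h$,
\begin{equation}\label{eq:bessel}
\sum_{n=1}^K\big(E_x[h\zeta_n]\big)^2=\big|\Gamma^{1/2}E_x[hZ]\big|^2\le E_x[h^2].
\end{equation}

For $0\le\ell<L$, let $\mathcal I_\ell$ be the family of intervals $\{a2^\ell+1,\dots,(a+1)2^\ell\}$, $a\in\Z$, that are contained in $\{1,\dots,K\}$. By the binary expansion of $n-1$, the set $\{1,\dots,n-1\}$ is a disjoint union of sets $A(n,\ell)$, $0\le\ell<L$, each either empty or in $\mathcal I_\ell$. Writing $\Delta_A=\sum_{i\in A}\Delta_i$, we have
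\[
g_{n-1}-\tfrac12=(g_0-\tfrac12)+\sum_{\ell=0}^{L-1}\Delta_{A(n,\ell)} .
\]
For each $\ell$, \eqref{eq:bessel} yields
\[
\sum_n\big(E_x[\Delta_{A(n,\ell)}\zeta_n]\big)^2\le\sum_{A\in\mathcal I_\ell}\sum_n\big(E_x[\Delta_A\zeta_n]\big)^2\le\sum_{A\in\mathcal I_\ell}E_x[\Delta_A^2].
\]
The increments are orthogonal by (a), so the $\pi$-integral of the right side is at most $1/4$ by (c). The term $g_0-\frac12$ obeys the same bound by \eqref{eq:bessel}. Minkowski's inequality over these $L+1$ terms gives
\[
\sum_n\pi\big((\partial_n\bar g_{n-1})^2\big)\le(L+1)^2/4 .
\]

Under $\pi$, the law of $x_n$ given $x_{-n}$ is Gaussian with variance $1/(\Sigma^{-1})_{nn}\le\kappa$. The one-dimensional Gaussian Poincar\'e inequality then gives $\sum_n\pi(D_n^2)\le\kappa(L+1)^2/4$. Finally, $|D_n|\le1$ everywhere, so $\pi'(D_n^2)\le H\pi(D_n^2)+\delta_H$.
\end{proof}

The second lemma says that a perturbed sweep which barely decreases the $L^2$ norm acts like one step of $T$.

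\begin{lemma}\label{lem:sweep}
Let $f_0$ and $g$ take values in $[0,1]$. Put $f_n=G_n'f_{n-1}$ and $\eta=\pi'(f_0^2)-\pi'(f_K^2)$. Then
\[
|\pi'(f_Kg)-\pi'(f_0\,Tg)|\le4\delta\sqrt{mK}+4^{-m}+\sqrt{\sD\eta}.
\]
\end{lemma}

\begin{proof}
Let $F(x)=\sum_nf_n(x)E_x[\Delta_n]$. Summation by parts gives
\[
\pi'(f_K\bar g_K)-\pi'(f_0\bar g_0)=\pi'(F)+\sum_n\pi'\big((f_n-f_{n-1})\bar g_{n-1}\big).
\]
By (a), $\pi(F)=\sum_nE[f_n(X)\Delta_n]=0$. By (b), $|F|\le\sqrt{2mK}$ everywhere. Hence $|\pi'(F)|\le2\delta\sqrt{2mK}$.

In $L^2(\pi')$, the difference $f_n-f_{n-1}$ is orthogonal to all functions that do not depend on $x_n$. In the last sum we may therefore replace $\bar g_{n-1}$ by $D_n$. By Pythagoras' theorem, $\sum_n\pi'((f_n-f_{n-1})^2)=\eta$. The Cauchy--Schwarz inequality and Lemma \ref{lem:defect} bound the sum by $\sqrt{\sD\eta}$ in absolute value.

Finally, (c) gives $\pi'(|g-\bar g_K|)\le\pi(|g-\bar g_K|)+\delta\le4^{-m}+\delta$.
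\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $\mu\in\sN(\pi',M)$, and write $\mu P'^s=MF_s\pi'$ with $F_s\in[0,1]$. The numbers $\eta_s=\pi'(F_s^2)-\pi'(F_{s+1}^2)$ are non-negative and add up to at most $1/M$. Fix integers $j,N\ge1$. There is $s\in\{0,j,\dots,(N-1)j\}$ such that $\eta_s+\dots+\eta_{s+j-1}\le1/(MN)$.

Let $g$ take values in $[0,1]$. Apply Lemma \ref{lem:sweep} to the pairs $(F_{s+i},T^{j-1-i}g)$ for $0\le i<j$. Summing, and using the Cauchy--Schwarz inequality,
\[
|\pi'(F_{s+j}\,g)-\pi'(F_s\,T^jg)|\le j\left(4\delta\sqrt{mK}+4^{-m}\right)+\sqrt{\frac{j\sD}{MN}} .
\]
Since $\pi'(F_s)=1/M$, bound \eqref{eq:mehler} gives
\[
\big|\pi'(F_s\,T^jg)-\pi'(g)/M\big|\le\pi'(|T^jg-\pi(g)|)+\delta\le e^{-j/\kappa}+2\delta .
\]
Add the two bounds, multiply by $M$ and take the supremum over $g$. The distance to stationarity does not increase with time, and $s+j\le Nj$. Therefore
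\[
d'(Nj,M)\le Me^{-j/\kappa}+Mj4^{-m}+6Mj\,\delta\sqrt{mK}+\sqrt{\frac{Mj\sD}N}.
\]
Choose $j$, then $m$, then $c$, depending only on $(\kappa,\epsilon,M)$, so that each of the first three terms is at most $\epsilon/5$ when $\delta\le cK^{-1/2}$. With $N=\lceil25Mj\sD/\epsilon^2\rceil$ the fourth term is also at most $\epsilon/5$. Hence $t'_{mix}(\epsilon,M)\le Nj\le C(H\log^2(2K)+K\delta_H)$.
\end{proof}

\end{document}
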